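# Complete Rules for Symbolic Computation with Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all identities and inequalities between expressions built from monotone operators on the real line by addition, composition, inversion, maximum and minimum. For the first three operations six laws suffice: the group laws, commutativity and associativity of addition, and $(A+B)\circ C=A\circ C+B\circ C$. For all five, it is enough to add the laws of lattice-ordered groups and the monotonicity of addition. This extends a theorem of Holland to expressions containing sums. One further law gives a complete calculus for comparison functions of class $\mathcal K_\infty$. Validity is decidable in polynomial time without maxima and minima, and is coNP-complete with them.

## 1 Introduction

Much of the routine work with monotone operators consists of rewriting one expression as another, as in Moreau's decomposition or the self-duality of the resolvent average. A computer algebra system which is to do this work needs a class of operators that it can store, and a list of rules that it can apply.

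Lauster, Luke & Tam [15] supplied the first ingredient. Their class $\mathcal T$ of monotone operators on the line is closed under sums, scalar multiples, inverses, resolvents and parallel sums. We ask about the second: *is there a finite list of rules from which every identity and inequality between $\mathcal T$-operators follows?* Besides the operations of [15], we allow the composition of two nonlinear operators, and the maximum and minimum of two operators. These are special features of the one-dimensional theory.

Such questions often have negative answers. There is no finite list for the positive integers with addition, multiplication and exponentiation (see [6]), for the max-plus algebra of the natural numbers [1], or for increasing bijections of the line with composition, identity and maximum [17, Th. A]. The closest positive result is due to Holland [10]: the identities of increasing bijections under composition, inversion, maximum and minimum are those of lattice-ordered groups. They are decidable [11], and the problem is coNP-complete [7]. Sums of operators do not occur in that theory.

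Rules involving sums have been collected by Louart [16] for scalar maximal monotone operators, and by Kellett [14] for comparison functions. Adly, Bourdin & Caubet [2] exclude one family of formulas for the proximity operator of a sum, and Zhao, Lessard & Udell [20] test iterative algorithms for equivalence. We know of no earlier completeness theorem in which sums, nonlinear compositions and inverses occur together.

We show that the answer is positive. Six laws generate every identity in sum, composition and inverse (Theorem 3.9), and such identities can be recognized in polynomial time (Theorem 3.11). Finitely many further laws generate all identities and inequalities with maxima and minima (Theorem 4.5). The first result rests on a dimension inequality, which we use in the manner of Ax's inequality [4] and Hrushovski's predimensions [12]. The last starts from Holland's representation theorem [9]; the difficulty is that addition in an abstract model need not be cancellative. Examples are given in Section 5.

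## 2 Preliminaries

We follow the terminology of [18]. Composition is written as juxtaposition, $I$ is the identity, and $J_A:=(I+A)^{-1}$. By Minty's theorem, $A\mapsto J_A$ is a bijection from the maximal monotone operators on $\mathbb R$ onto the nondecreasing $1$-Lipschitz functions. As in [16], the *maximum* and *minimum* of two such operators are defined by
$$J_{A\vee B}=\min\{J_A,J_B\},\qquad J_{A\wedge B}=\max\{J_A,J_B\}.$$

An operator belongs to $\mathcal T$ if it has a maximal monotone extension which, on each interval between finitely many breakpoints, is constant, or continuous and strictly increasing, or empty. Thus $\mathcal T$ contains the set $\mathcal H$ of increasing bijections of $\mathbb R$. The set $\mathcal H$ is closed under sum, composition, inverse, $\vee$ and $\wedge$, and on it the last two are the pointwise maximum and minimum. All five operations are continuous on $\mathcal H$ for locally uniform convergence. We write $\mathcal K_\infty$ for the set of increasing bijections of $[0,\infty)$.

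For $A_n\in\mathcal H$ and $A$ maximal monotone, we write $A_n\to A$ if $J_{A_n}\to J_A$ pointwise. By the Minty parametrization, this holds exactly when every point of $\operatorname{gph}A$ is a limit of points of $\operatorname{gph}A_n$. By monotonicity, it is also equivalent to
$$\limsup_n A_n(x')\le y\le\liminf_n A_n(x'')\quad\text{whenever } y\in A(x),\ x'<x<x''. \tag{1}$$

An *$\ell$-group* is a group with a lattice order which is preserved by multiplication on either side. A *chain* is a totally ordered set.

**Fact 2.1** (Holland [9]). *Every $\ell$-group is isomorphic to a group of order automorphisms of a chain, with $\vee$ and $\wedge$ computed pointwise.*

**Fact 2.2** ([10], [7, Th. 8.3]). *An identity in the language of $\ell$-groups holds in $\mathcal H$ if and only if it holds in every $\ell$-group. Deciding this is coNP-complete.*

**Fact 2.3** (Gordan; see [19]). *Let $\ell_1,\dots,\ell_m$ be linear forms on $\mathbb Q^d$. Either they are all positive at some point, or $\sum n_k\ell_k=0$ for nonnegative integers $n_k$, not all zero.*

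An identity *follows* from a list of laws if it can be derived from them by substitution and replacement of equals by equals. By Birkhoff's completeness theorem, this means that it holds in every structure satisfying the laws.

## 3 Identities in One Dimension

**Definition 3.1** (Terms). A *term* is an expression built from $I$ and variables $X_1,\dots,X_N$ by sum, composition, inverse, $\vee$ and $\wedge$. It is *plain* if $\vee$ and $\wedge$ do not occur. An identity $s=t$ is *valid* if $s(T)=t(T)$ for all $T\in\mathcal H^N$. An inequality $s\le t$ stands for the identity $s\vee t=t$.

The next result shows that testing on $\mathcal H$ gives the same identities as testing on set-valued $\mathcal T$-operators.

**Proposition 3.2** (Set-valued operators). *Let $s=t$ be valid. Then $s(T)=t(T)$ for every tuple $T$ of operators on $\mathbb R$ at which all subterms of $s$ and $t$ are maximal monotone.*

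*Proof.* If $A$ is maximal monotone, then $A_n:=(A^{-1}+\frac1nI)^{-1}+\frac1nI$ belongs to $\mathcal H$ and $A_n\to A$. Since limits are unique, it suffices to show that each operation preserves convergence when its result is maximal monotone. For $\vee$ and $\wedge$ this follows from the definition, for inverses from the description by graphs, and for sums from (1).

For composition, let $A_n\to A$, $B_n\to B$, $y\in A(x)$, $z\in B(y)$ and $x''>x$. We show that $\liminf B_nA_n(x'')\ge z$; the other half of (1) is symmetric. If $\liminf A_n(x'')>y$, this follows from (1) for $B$.

Otherwise $\liminf A_n(x'')=y$. For $\bar x\in(x,x'')$, the point $(\bar x,y)$ is then monotonically related to $\operatorname{gph}A$ by (1), so $y\in A(\bar x)$. Monotonicity of $BA$ now forces $B(y)=\{z\}$. As $B$ is maximal, its graph contains points $(y',z')$ with $y'<y$ and $z'$ arbitrarily close to $z$. For each of them, (1) gives $\liminf B_nA_n(x'')\ge z'$. ∎

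**Definition 3.3** (Basic laws). A *model* is a structure satisfying
$$\begin{gathered}
(AB)C=A(BC),\qquad IA=A,\qquad A^{-1}A=I,\\
A+B=B+A,\qquad (A+B)+C=A+(B+C),\\
(A+B)C=AC+BC.
\end{gathered}\tag{B}$$

A model is a group under composition. Positive rational scalars need no separate laws. Indeed, let $\underline n$ be the sum of $n$ copies of $I$. Then $\underline nA$ is the sum of $n$ copies of $A$. Hence $\underline m\,\underline n=\underline{mn}$, and $A\mapsto\underline nA$ is an additive bijection. Setting $\frac mnA:=\underline n^{-1}\underline mA$, we obtain
$$\lambda(A+B)=\lambda A+\lambda B,\quad(\lambda+\mu)A=\lambda A+\mu A,\quad\lambda(\mu A)=(\lambda\mu)A,\quad(\lambda A)B=\lambda(AB).$$
In particular, all the operations of [15] with positive rational parameters are plain terms. We use $0$ as a formal symbol for an omitted summand.

We shall compare two models. The first, $F$, consists of the plain terms modulo the consequences of (B). The second, $G$, consists of the functions
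$$\mathcal H^N\times\mathbb R\to\mathbb R,\qquad(T,x)\mapsto t(T)(x),$$
defined by plain terms $t$. Our aim is to prove that the natural homomorphism $\pi:F\to G$ is injective. The advantage of $G$ is that it lies in a vector space of functions.

Let $\mathcal A\subseteq\mathcal H$ be the convex set of real-analytic functions whose derivative lies between two positive constants.

**Lemma 3.4** (Analytic test operators). *The following assertions hold.*

(a) *Elements of $G$ which agree on $\mathcal A^N\times\mathbb R$ are equal.*

(b) *On a line segment in $\mathcal A^N\times\mathbb R$, each $g\in G$ is continuous, and is analytic away from the endpoints.*

(c) *Finitely many distinct elements of $G$ take distinct values at some point of $\mathcal A^N\times\mathbb R$.*

*Proof.* (a): Piecewise linear interpolation followed by convolution with a Gaussian shows that $\mathcal A$ is dense in $\mathcal H$.

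(b): Continuity follows from that of the operations. Consider the analytic functions of $(\theta,x)\in(0,1)\times\mathbb R$ which are bijective in $x$ and have positive $x$-derivative. They are closed under sums, and under composition and inversion in $x$, by the analytic implicit function theorem. Now use induction on terms.

(c): Suppose that one point separates certain pairs of elements, and use (a) to find a point separating one more pair. By (b), all but countably many points of the segment between them separate all these pairs. ∎

We next record where the variables are evaluated in the course of a computation.

**Definition 3.5** (Calls and blocks). Let $M$ be $F$ or $G$. A *call* is a pair $(i,g)$ with $1\le i\le N$ and $g\in M$. Its *input* is $g$ and its *output* is $X_ig$. For a finite nonempty set $E$ of calls, the *cone* $C(E)\subseteq M$ consists of the nonempty positive rational combinations of their inputs and outputs.

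*Blocks* are defined recursively. A single call is a block. If $E'$ and $E''$ are disjoint blocks whose cones meet, then $E'\cup E''$ is a block.

When $M=G$, we write $V(E)$ for the $\mathbb Q$-span of $C(E)$.

**Proposition 3.6** (Dimension inequality). *Every finite nonempty set $E$ of calls in $G$ satisfies $\dim V(E)\ge|E|+1$.*

*Proof.* Let $E=\{(i_k,g_k):1\le k\le n\}$ with $n=|E|$. Right composition with $g_1^{-1}$ is linear and injective, and takes calls to calls. We may therefore assume that $g_1=I$.

By Lemma 3.4, choose $(T,x_0)\in\mathcal A^N\times\mathbb R$ at which distinct inputs take distinct values. Choose smooth, compactly supported functions $\varphi_k$ such that $\varphi_k=1$ near $g_k(T,x_0)$, and $\varphi_k=0$ near $g_l(T,x_0)$ whenever $l\ne k$ and $i_l=i_k$. For small $\varepsilon\in\mathbb R^n$, the functions
$$T^\varepsilon_i:=T_i+\sum_{k:\,i_k=i}\varepsilon_k\varphi_k$$
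belong to $\mathcal H$. By continuity, for $(x,\varepsilon)$ near $(x_0,0)$ we have
$$x=g_1(T^\varepsilon,x),\qquad\varepsilon_k=(X_{i_k}g_k)(T^\varepsilon,x)-T_{i_k}\big(g_k(T^\varepsilon,x)\big).$$
Let $v_1,\dots,v_d$ be a basis of $V(E)$. These formulas express $(x,\varepsilon)$ as a fixed smooth function of the $d$ numbers $v_j(T^\varepsilon,x)$. So the image of a smooth map $\mathbb R^d\to\mathbb R^{n+1}$ has nonempty interior, which requires $d\ge n+1$. ∎

**Lemma 3.7** (Properties of blocks). *The following assertions hold in $M=F$ and in $M=G$.*

(a) *The union of any two blocks whose cones meet is a block.*

(b) *Any two elements of $M$ lie in the cone of a single block.*

(c) *Let $E$ be a block, and let $\phi:C(E)\to M$ be additive with $\phi(X_ig)=X_i\phi(g)$ for all $(i,g)\in E$. Then there is $h\in M$ with $\phi(c)=ch$ for all $c\in C(E)$.*

*Proof.* (a): Call the blocks $D$ and $E$, and use induction on $|E|$. We may assume that they share a call and that $|E|>1$. Write $E=E'\sqcup E''$ as in Definition 3.5, with $E'$ sharing a call with $D$. By induction $D\cup E'$ is a block. Its cone meets $C(E'')$, so induction applies again.

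(b): By (a), it suffices to find for each $g$ a block $E_g$ with $I,g\in C(E_g)$. By (B), the translate $Eh:=\{(i,fh):(i,f)\in E\}$ of a block is a block, with cone $C(E)h$. We may therefore take
$$E_I=\{(1,I)\},\quad E_{X_i}=\{(i,I)\},\quad E_{g+h}=E_g\cup E_h,\quad E_{gh}=E_gh\cup E_h,\quad E_{g^{-1}}=E_gg^{-1}.$$

(c): An additive map commutes with positive rational scalars. If $E=\{(i,g)\}$, then $h=g^{-1}\phi(g)$ works by (B). If $E=E'\sqcup E''$ with $m\in C(E')\cap C(E'')$, induction gives $h'$ and $h''$ for the two parts. Since $mh'=\phi(m)=mh''$, they are equal. The claim follows by additivity. ∎

We call a finite nonempty set $E$ of calls in $G$ *tight* if $\dim V(E)=|E|+1$.

**Lemma 3.8** (Tight sets). *Let $E$ be a block in $G$.*

(a) *$E$ is tight. If $E=E'\sqcup E''$ for blocks $E',E''$ and $m\in C(E')\cap C(E'')$, then $V(E')\cap V(E'')=\mathbb Qm$.*

(b) *Every tight $U\subseteq E$ is a block, and $C(E)\cap V(U)=C(U)$.*

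*Proof.* We use induction on $|E|$. A single call is covered by Proposition 3.6, so let $E',E'',m$ be as in (a).

(a): We have $\dim V(E)=|E|+2-\dim\big(V(E')\cap V(E'')\big)$, and the intersection contains $m\neq0$. Both claims follow from Proposition 3.6.

(b): Let $c\in C(E)\cap V(U)$, and write $c=c'+c''$ with $c'\in C(E')\cup\{0\}$ and $c''\in C(E'')\cup\{0\}$. There are two cases.

(i) *$U$ lies in one part, say $E'$.* Then $U$ is a block by induction. Since $c''=c-c'\in V(E')$, part (a) gives $c''=\lambda m$. As $c''$ is nondecreasing in $x$ and $m$ is increasing, $\lambda\ge0$. Hence $c\in C(E')\cap V(U)=C(U)$.

(ii) *Both $U':=U\cap E'$ and $U'':=U\cap E''$ are nonempty.* Then
$$|U|+1=\dim V(U')+\dim V(U'')-\dim\big(V(U')\cap V(U'')\big),$$
and the intersection is contained in $\mathbb Qm$. By Proposition 3.6, both $U'$ and $U''$ are tight and both spans contain $m$. By induction, $U'$ and $U''$ are blocks whose cones contain $m$. Thus $U$ is a block.

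Write $c=v'+v''$ with $v'\in V(U')$ and $v''\in V(U'')$. Then $c'-v'=v''-c''\in\mathbb Qm$, so $c'\in V(U')$ and $c''\in V(U'')$. Induction gives $c'\in C(U')\cup\{0\}$ and $c''\in C(U'')\cup\{0\}$, whence $c\in C(U)$. ∎

**Theorem 3.9** (Completeness of the basic laws). *An identity between plain terms is valid if and only if it follows from (B).*

*Proof.* The laws hold in $\mathcal H$. For the converse, by Lemma 3.7(b), it suffices to show that $\pi$ is injective on $C(E)$ for every block $E$ in $F$. We use induction on $|E|$. Note that $\pi E$ is a block by Lemma 3.7(a).

For a single call, the images of the input and output are linearly independent by Proposition 3.6, and the claim follows.

Now let $E=E_1\sqcup E_2$ for blocks $E_1,E_2$, with $m\in C(E_1)\cap C(E_2)$. By induction, $\pi$ restricts to additive bijections $\pi_j:C(E_j)\to C(\pi E_j)$. In particular $|\pi E_j|=|E_j|$. Put $V_j:=V(\pi E_j)$.

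We claim that $U:=\pi E_1\cap\pi E_2$ is empty. Otherwise, Lemma 3.8(a) and Proposition 3.6 give
$$\dim(V_1\cap V_2)=|E_1|+|E_2|+2-\dim V(\pi E)\le|U|+1\le\dim V(U).$$
Since $V(U)\subseteq V_1\cap V_2$, equality holds throughout. So $U$ is tight and $\pi m\in V(U)$. By Lemma 3.8(b), $U$ is a block and $\pi m\in C(U)$.

Let $U_j\subseteq E_j$ be the preimage of $U$. The bijection $\pi_j$ matches the cones of subsets of $E_j$ with those of their images. Hence $U_j$ is a block and $m\in C(U_j)$. The map $\phi:=\pi_2^{-1}\pi_1:C(U_1)\to C(U_2)$ is additive, and sends the input and output of each call to those of the corresponding call. By Lemma 3.7(c), $\phi(c)=ch$ for some $h\in F$. But $\phi(m)=m$, so $h=I$. Thus $U_1=U_2$, contradicting $E_1\cap E_2=\emptyset$.

It follows from Lemma 3.8(a) that $V_1\cap V_2=\mathbb Q\,\pi m$. Suppose that $\pi(c_1+c_2)=\pi(d_1+d_2)$ with $c_j,d_j\in C(E_j)\cup\{0\}$. Then
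$$\pi c_1-\pi d_1=\pi d_2-\pi c_2=\lambda\,\pi m,$$
and by symmetry we may assume $\lambda\ge0$. Since the $\pi_j$ are injective and $0\notin G$, we get $c_1=d_1+\lambda m$ and $d_2=c_2+\lambda m$. Therefore $c_1+c_2=d_1+d_2$ in $F$. ∎

**Remark 3.10** (Real scalars). To allow all real $\lambda>0$, adjoin constants $\underline\lambda$ with the laws $\underline1=I$, $\underline\lambda+\underline\mu=\underline{\lambda+\mu}$, $\underline\lambda\,\underline\mu=\underline{\lambda\mu}$ and $\underline\lambda(A+B)=\underline\lambda A+\underline\lambda B$. The same proof applies with $\mathbb R$ in place of $\mathbb Q$, provided "additive" is read as "additive and positively homogeneous".

We turn to the decision problem. Given terms $s$ and $t$, attach a real *input* and *output* to each occurrence of a subterm. The *wiring equations* say that $s$ and $t$ have input $x$, and that:

- $I$ has equal input and output;
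- the two parts of a sum, maximum or minimum share its input, and its output is the sum, maximum or minimum of theirs;
- in $uv$, the input goes to $v$, the output of $v$ goes to $u$, and the output is that of $u$;
- the input and output of $u^{-1}$ are the output and input of $u$.

If an element of $\mathcal H$ is placed at each occurrence of a variable, these equations have a unique solution, by induction on terms.

Suppose that $s$ and $t$ are plain. Number the occurrences of variables $1,\dots,n$, the $k$th being $X_{i_k}$, and place the translation $y\mapsto y+\nu_k$ at the $k$th. The system is then linear. Gaussian elimination gives, in polynomial time, rational numbers $a_k$ and $b_{kl}$ such that
$$a_kx+\sum_{l=1}^nb_{kl}\nu_l \tag{2}$$
is the input of the $k$th occurrence for $k\ge1$, and the output of $s$ minus that of $t$ for $k=0$.

Call a partition of $\{1,\dots,n\}$ *stable* if, whenever $k$ and $k'$ lie in one class,
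$$i_k=i_{k'},\qquad a_k=a_{k'},\qquad\sum_{l\in Q}b_{kl}=\sum_{l\in Q}b_{k'l}\ \text{ for every class }Q.$$
This is a weighted version of the balanced partitions which describe synchrony in coupled networks [8].

**Theorem 3.11** (Recognizing identities). *There is a coarsest stable partition. The plain identity $s=t$ is valid if and only if $a_0=0$ and $\sum_{l\in Q}b_{0l}=0$ for each of its classes $Q$. This can be decided in polynomial time.*

*Proof.* The case $n=0$ is trivial. Otherwise, place $T_{i_k}$ at the $k$th occurrence. Its input is then $g_k(T,x)$ for some $g_k\in G$. With $w_k:=X_{i_k}g_k-g_k$, formula (2) gives
$$g_k=a_kI+\sum_lb_{kl}w_l,\qquad s-t=a_0I+\sum_lb_{0l}w_l.$$
Let $E$ be the set of distinct calls $(i_k,g_k)$, and let $P_0$ be the partition by equality of calls. The function $I$ and one $w_k$ from each class span a space containing $V(E)$. By Proposition 3.6, these $|E|+1$ functions are linearly independent. Hence $P_0$ is stable, and the stated criterion is correct for $P_0$.

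We show that every stable partition $P$ refines $P_0$. If the maps $T_i-I$ have small enough Lipschitz constants, then
$$z\mapsto\Big(a_kx+\sum_lb_{kl}\big(T_{i_l}(z_l)-z_l\big)\Big)_{k=1}^n$$
is a contraction of $\mathbb R^n$ with fixed point $(g_k(T,x))_k$. It preserves the subspace of vectors which are constant on the classes of $P$. So $g_k(T,x)=g_{k'}(T,x)$ whenever $k$ and $k'$ lie in one class. For arbitrary $T\in\mathcal A^N$, this applies to the tuple $(I+\theta(T_i-I))_i$ for small $\theta>0$. Lemma 3.4(b) and (a) then give $g_k=g_{k'}$.

To compute $P_0$, start with the partition by $(i_k,a_k)$, and repeatedly split classes according to their row sums over the current classes. Every stage is refined by $P_0$, and a stable partition is reached in at most $n$ rounds. ∎

## 4 Inequalities in One Dimension

**Definition 4.1** (Order laws). An *ordered model* is a model with operations $\vee,\wedge$ satisfying the laws (O), which consist of the lattice laws together with
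$$A(B\vee C)D=ABD\vee ACD,\qquad A+B\le A+(B\vee C). \tag{O}$$
It is *positive* if it also satisfies
$$A\le A+B. \tag{P}$$

Thus an ordered model is an $\ell$-group with an order-preserving addition which obeys (B). Both $\mathcal H$ and $\mathcal K_\infty$ are examples, the latter being positive. So is any $\ell$-group with $+$ taken to be $\vee$. We can therefore assume neither cancellation nor density of the order.

An *additive chain* is a chain $D$ with a commutative, associative addition such that
$$a<a',\ \ b<b'\implies a+b<a'+b'. \tag{3}$$
It is *positive* if always $a\le a+b$. An ordered model $L$ *acts* on $D$ if its group acts by order automorphisms and
$$(g+h)a=ga+ha,\qquad(g\vee h)a=\max\{ga,ha\},\qquad(g\wedge h)a=\min\{ga,ha\}.$$

**Lemma 4.2** (Addition on an orbit). *Let $g_0\ne h_0$ be elements of an ordered model $L$. Then $L$ acts transitively on an additive chain $\Omega$ on which $g_0$ and $h_0$ act differently, and whose addition is nondecreasing in each argument. If $L$ is positive, so is $\Omega$.*

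*Proof.* Represent the $\ell$-group $L$ as in Fact 2.1. Choose $\omega$ with $g_0\omega\ne h_0\omega$, and let $\Omega:=L\omega$.

Suppose that $g\omega<g'\omega$ and $h\omega<h'\omega$. Put $k:=g^{-1}g'\wedge h^{-1}h'$. Then $k\omega>\omega$, $gk\le g'$ and $hk\le h'$, so
$$(g+h)\omega<(g+h)k\omega=(gk+hk)\omega\le(g'+h')\omega. \tag{4}$$

Next suppose only that $g\omega\le g'\omega$ and $h\omega\le h'\omega$. We claim that $(g+h)\omega\le(g'+h')\omega$. If not, $k:=(g'+h')^{-1}(g+h)$ satisfies $k\omega>\omega$. Then $g\omega<g'k\omega$ and $h\omega<h'k\omega$, and (4) gives the contradiction
$$(g+h)\omega<(g'k+h'k)\omega=(g+h)\omega.$$

Consequently $g\omega+h\omega:=(g+h)\omega$ is well defined and nondecreasing, and it satisfies (3). It inherits commutativity, associativity and, where applicable, positivity. Finally, for $a=k\omega$ we have $(g+h)a=(gk+hk)\omega=ga+ha$. ∎

A chain can be made dense by a lexicographic product with $\mathbb Q$, a standard device for $\ell$-groups (see, e.g., [17, Lem. 3.3]). Here the addition has to be extended as well. Coordinatewise addition will not do, because it need not satisfy (3).

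**Lemma 4.3** (Densification). *In the setting of Lemma 4.2, the lexicographically ordered set $D:=\Omega\times\mathbb Q$ can be made into an additive chain on which $L$ acts by $g(\alpha,p):=(g\alpha,p)$. If $\Omega$ is positive, so is $D$.*

*Proof.* We first note that, in $\Omega$,
$$\delta>\alpha+\beta\implies\delta=\alpha'+\beta'\ \text{ for some }\alpha'>\alpha,\ \beta'>\beta. \tag{5}$$
Indeed, write $\alpha=g\omega$ and $\beta=h\omega$. Then $\omega':=(g+h)^{-1}\delta>\omega$, and we take $\alpha'=g\omega'$ and $\beta'=h\omega'$.

For a tuple $(\alpha_1,\dots,\alpha_k)$ in $\Omega$, call $J\subseteq\{1,\dots,k\}$ *active* if the sum strictly increases whenever all the $\alpha_j$ with $j\in J$ are replaced by strictly larger elements. The full set is active by (3), the empty set is not, and supersets of active sets are active. Define
$$f_{\alpha_1,\dots,\alpha_k}(p_1,\dots,p_k):=\max_{J\text{ active}}\ \min_{j\in J}p_j,\qquad(\alpha,p)+(\beta,q):=\big(\alpha+\beta,\ f_{\alpha,\beta}(p,q)\big).$$
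This addition is commutative. Since $f_{\alpha,\beta}(p,p)=p$, we have $(g+h)a=ga+ha$ on $D$, and the conditions on $\vee$ and $\wedge$ are inherited from $\Omega$. Three properties remain.

(i) *Associativity.* It suffices to prove
$$f_{\alpha+\beta,\gamma}\big(f_{\alpha,\beta}(p_1,p_2),p_3\big)=f_{\alpha,\beta,\gamma}(p_1,p_2,p_3), \tag{6}$$
because the right side is symmetric in the three summands. Given $J\subseteq\{1,2,3\}$, define $J'\subseteq\{1,2\}$ as follows: $1\in J'$ if $J\cap\{1,2\}$ is active for $(\alpha,\beta)$, and $2\in J'$ if $3\in J$. A value of $f$ is at least $\theta$ exactly when $\{j:p_j\ge\theta\}$ is active. So (6) will follow if $J$ is active for $(\alpha,\beta,\gamma)$ precisely when $J'$ is active for $(\alpha+\beta,\gamma)$.

If $J'$ is active, then so is $J$, by the definitions and monotonicity. If $J'$ is not active, we can raise the entries of $(\alpha+\beta,\gamma)$ indexed by $J'$ to obtain $(\delta,\gamma')$ with the same sum. We can then raise the entries of $(\alpha,\beta)$ indexed by $J\cap\{1,2\}$ while keeping their sum at most $\delta$. This follows from (5) if $1\in J'$, and from the definition of $J'$ if $1\notin J'$. Hence $J$ is not active.

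(ii) *Property (3).* Let $(\alpha,p)<(\alpha',p')$ and $(\beta,q)<(\beta',q')$. We may assume that $\alpha+\beta=\alpha'+\beta'$. By (3) in $\Omega$ and symmetry, we may also assume that $\beta=\beta'$, so that $q<q'$.

If $\alpha=\alpha'$, then $p<p'$, and $f_{\alpha,\beta}(p,q)<f_{\alpha,\beta}(p',q')$. Suppose that $\alpha<\alpha'$. Then $\{1\}$ is not active for $(\alpha,\beta)$. On the other hand, $\{2\}$ is active for $(\alpha',\beta)$, since $\beta''>\beta$ implies $\alpha'+\beta''>\alpha+\beta=\alpha'+\beta$. Thus
$$f_{\alpha,\beta}(p,q)\le q<q'\le f_{\alpha',\beta}(p',q').$$

(iii) *Positivity.* Let $\Omega$ be positive. We need only consider the case $\alpha+\beta=\alpha$. Then $\{1\}$ is active, because $\alpha'>\alpha$ implies $\alpha'+\beta\ge\alpha'>\alpha$. Hence $f_{\alpha,\beta}(p,q)\ge p$. ∎

An additive chain need not embed in an ordered group. Its strict inequalities can nevertheless be reproduced with rational numbers.

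**Lemma 4.4** (Rational realization). *Let $S$ be a finite subset of an additive chain $D$. There is a map $\rho:S\to\mathbb Q$ which preserves all inequalities of the forms $a<b$, $a+b<c$ and $c<a+b$ between elements of $S$. If $D$ is positive, $\rho$ can be chosen positive.*

*Proof.* Suppose that no such map exists. Fact 2.3 gives a nonempty list of these inequalities $u_k<v_k$, with repetitions, in which each element of $S$ occurs equally often on the left and on the right. Then $\sum u_k=\sum v_k$ in $D$, contradicting (3).

In the positive case, add the requirements $\rho(a)>0$. Fact 2.3 now gives a nonempty list in which each element occurs at least as often on the left as on the right. Positivity implies $\sum u_k\ge\sum v_k$, again contradicting (3). ∎

**Theorem 4.5** (Completeness of the order laws). *Let $s$ and $t$ be arbitrary terms.*

(a) *The identity $s=t$ is valid if and only if it follows from (B) and (O).*

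(b) *It holds in $\mathcal K_\infty$ if and only if it follows from (B), (O) and (P).*

*Proof.* (a): The laws hold in $\mathcal H$. Suppose that $s=t$ does not follow from them, so that $s(A)\ne t(A)$ for a tuple $A$ in some ordered model $L$. By Lemmas 4.2 and 4.3, $L$ acts on a densely ordered additive chain $D$ on which $s(A)$ and $t(A)$ differ. For a term $u$ and $a\in D$, we abbreviate $u(A)a$ to $ua$.

A *realization* of a finite set $S\subseteq D$ consists of a map $\rho$ as in Lemma 4.4 and a tuple $T\in\mathcal H^N$ such that
$$T_i(\rho(a))=\rho(A_ia)\quad\text{whenever } a,\,A_ia\in S.$$
Since $\rho$ and the $A_i$ are strictly increasing, realizations exist by piecewise linear interpolation. A realization of $S$ restricts to a realization of each subset.

We claim that, for every term $u$ and all $a,b\in D$ with $ua\ne b$, there is a finite set $S\ni a,b$ all of whose realizations satisfy
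$$u(T)(\rho(a))<\rho(b)\ \text{ if }ua<b,\qquad u(T)(\rho(a))>\rho(b)\ \text{ if }ua>b.$$
We prove both statements together by induction on $u$, taking the union of $\{a,b\}$ with the sets supplied by the induction hypothesis. By symmetry, we write out only the case $ua<b$.

(i) If $u$ is $I$ or a variable, take $S=\{a,b,ua\}$.

(ii) If $u=v^{-1}$, apply the hypothesis to $vb>a$.

(iii) If $u=vw$, choose $c$ with $wa<c<v^{-1}b$. Apply the hypothesis to $wa<c$ and $vc<b$.

(iv) If $u=v\vee w$, apply it to $va<b$ and $wa<b$. If $u=v\wedge w$, apply it to one of these which holds.

(v) If $u=v+w$, choose $c$ with $a<c<u^{-1}b$. Then $va<vc$, $wa<wc$ and $vc+wc<b$. The hypothesis and the defining property of $\rho$ give
$$u(T)(\rho(a))<\rho(vc)+\rho(wc)<\rho(b).$$

This proves the claim. After exchanging $s$ and $t$ if necessary, choose $a,b\in D$ with $sa<b<ta$. A realization of a sufficiently large finite set satisfies $s(T)(\rho(a))<\rho(b)<t(T)(\rho(a))$. So $s=t$ is not valid.

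(b): The laws hold in $\mathcal K_\infty$. In the argument above, $L$ and $D$ are now positive, so we can choose $\rho>0$ and interpolate with $T_i(0)=0$. The restrictions of the $T_i$ to $[0,\infty)$ give a counterexample in $\mathcal K_\infty$. ∎

The upper bound in the next result adapts the diagram method of Holland & McCleary [11].

**Proposition 4.6** (Complexity). *Validity of identities between arbitrary terms is coNP-complete, both in $\mathcal H$ and in $\mathcal K_\infty$. An invalid identity has a piecewise linear counterexample with rational data of polynomial size.*

*Proof.* Consider solutions of the wiring equations in which $s$ and $t$ have different outputs, and in which the inputs of any two occurrences of one variable compare ($<$, $=$ or $>$) as their outputs do. For $\mathcal K_\infty$, require all values to be positive. A counterexample gives such a solution, and such a solution gives a counterexample by interpolation.

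Once the order of all inputs and outputs is fixed, these conditions form a system of linear equations and strict inequalities of polynomial size. If it is solvable, it has a rational solution of polynomial size [19]. This proves membership in coNP. Hardness follows from Fact 2.2, since $\mathcal H$ and $\mathcal K_\infty$ are isomorphic as $\ell$-groups. ∎

**Example 4.7** (Necessity of monotone addition). The last law in (O) is the only one which mentions both addition and order, and it cannot be omitted. Take the positive rationals with their usual sum and product, ordered by divisibility. All the other laws in (B) and (O) hold, but $1+1=2$ does not divide $1+(1\vee2)=3$. On the other hand, Theorem 4.5 shows that the stronger-looking rules
$$A+(B\vee C)=(A+B)\vee(A+C),\qquad(A\vee B)+(A\wedge B)=A+B$$
already follow from (B) and (O).

## 5 Examples and Illustrations

The formulas in this section are known. They show how the laws and the test operate.

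### 5.1 Resolvent Identities

From $I+A^{-1}=(I+A)A^{-1}$ we obtain $J_{A^{-1}}=AJ_A$. Moreau's decomposition is then one more use of the distributive law:
$$J_A+J_{A^{-1}}=(I+A)J_A=I.$$

Theorem 3.11 verifies this without a search for a derivation. The two occurrences of $A$ have inputs $\frac12(x-\nu_1)$ and $\frac12(x-\nu_2)$, and the two sides differ by $\frac12(\nu_2-\nu_1)$. The partition with one class is stable, and the coefficients of the difference sum to zero.

The resolvent average $R(A,B)$ of [5] is usually defined with a subtraction, but it is given by a plain term. Put $P:=\frac12(J_A+J_B)$ and $Q:=\frac12(J_{A^{-1}}+J_{B^{-1}})$. Then $P+Q=I$, so $QP^{-1}$ has resolvent $P$ and equals $R(A,B)$. Its self-duality is the group identity $(QP^{-1})^{-1}=PQ^{-1}$.

### 5.2 Parallel Sums

For positive definite matrices, the parallel sum satisfies [3]
$$(A^{-1}+B^{-1})^{-1}=A(A+B)^{-1}B.$$
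We apply Theorem 3.11 to this formula. The last occurrence of $B$ has $a_k=1$, while the other two have $a_k=\frac12$. It therefore forms a class by itself. Its coefficient in the difference of the two sides is $-\frac12$, so the formula is not valid. Indeed, for $A=I$ and $B(x)=x+1$, the two sides are $(x+1)/2$ and $x/2$. Linear operators, even in all dimensions, are thus not an adequate test class.

### 5.3 Comparison Functions

Given $A$, $B$ and $R$, put $K:=A\vee R^{-1}B$. Then $A\le K$ and $B\le RK$, so (B) and (O) give
$$A+B\le(I+R)K=(I+R)A\vee(I+R^{-1})B.$$
Composing on the left with $C$ and using (P), we obtain
$$C(A+B)\le C(I+R)A+C(I+R^{-1})B.$$
This is the weak triangle inequality of small-gain theory [13, 14]. By Theorem 4.5(b), every inequality between terms which holds for all $\mathcal K_\infty$ functions has a derivation from the same laws.
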